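# The Termination Test of Super-parametric Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsai fits a mixture of $n$ fixed windows to $m$ observations by writing each weight as a product of two amplitudes. The procedure stops when the inner product of the two unit amplitude vectors reaches $1-\varepsilon$. We ask how much likelihood can still be missing at that moment. Let $\eta=\log n/\log(1/\varepsilon)$. For $n\ge5$, small $\eta$ and $m$ above an absolute constant, the worst loss of mean log-likelihood has the exact order $\min(\eta,m\eta^2)$. The same law holds for the EM algorithm, whether it is stopped by the change of the weights, by the change of the likelihood, or by Aitken extrapolation. Hence, although the problem is concave, a guarantee that the likelihood is within a fixed factor of its maximum needs a tolerance with about $m\log n$ digits. A loss of order $1/\log^2(1/\varepsilon)$ already occurs for quadratic Bernstein windows on an open set of samples. We also prove that Tsai's procedure, if it is never stopped, converges to a global maximum.

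**Introduction**

A density is to be estimated from observations $x_1,\dots,x_m$ by a mixture $\sum_i p_i\varphi_i$ of known densities $\varphi_1,\dots,\varphi_n$, called windows. The weights are chosen to maximize

$$L(p)=\frac1m\sum_{j=1}^m\log\sum_{i=1}^n p_i\varphi_i(x_j).\tag{1}$$

Tsai [1] writes the weights as $u_iv_i$, with $u$ and $v$ on the unit sphere. He maximizes over $u$, replaces $v$ by a normalized geometric mean, and stops when $\sum_iu_iv_i\ge1-\varepsilon$. He proves that this test is eventually passed, and he reports that the inner products increase in his computations. Convergence to a global maximum is left open. Our question concerns the estimator that is actually returned: what does passing the test prove about its likelihood?

The closest known procedure is the EM algorithm for the weights. It converges to a global maximum [2], [3], [4], and its loss after $k$ steps is at most $(\log n)/k$; see [5] and the references there. It has long been understood that a small step shows lack of progress rather than convergence [6]. Aitken extrapolation was proposed as a remedy [7], and the influence of stopping rules on inference has been shown by simulation [8]. For mixtures with free means, where the likelihood is not concave, EM can remain near a saddle point for an exponentially long time [9]. For the concave problem (1), we know of no earlier determination of the worst loss at a given tolerance.

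One might expect this loss to be a power of $\varepsilon$, and for two windows there is such a bound. In general the loss is logarithmic, because a window which is needed at the end can be driven to an exponentially small weight on the way. Theorem 4 gives the exact order.

**Windows and likelihood**

Let $n\ge2$ and $a_i=(\varphi_i(x_1),\dots,\varphi_i(x_m))$. We assume that no $a_i$ is zero and that some window is positive at each observation. Every such nonnegative array arises from smooth densities and distinct observations, so we work with arrays.

Operations on vectors of $R^m$ are taken componentwise, and $\langle y\rangle$ is the mean of the components of $y$. Let

$$q(p)=\sum_ip_ia_i,\qquad g_i(p)=\langle a_i/q(p)\rangle .\tag{2}$$

Thus $g$ is the gradient of $L$, it is homogeneous of degree $-1$, and $\sum_ip_ig_i(p)=1$.

Let $p^*$ maximize $L$ on the probability simplex. Let $q^*=q(p^*)$, $L^*=L(p^*)$ and

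$$\Delta(p)=L^*-L(p).\tag{3}$$

The Kuhn–Tucker conditions say that $g_i(p^*)\le1$, with equality when $p_i^*>0$. We write $p(B)=\sum_{i\in B}p_i$, and $KL$ denotes relative entropy. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

The following facts are standard [2], [3].

**Lemma 1.** For every positive $y\in R^m$ and every positive probability vector $p$,

$$L^*\le\langle\log y\rangle+\log\max_i\langle a_i/y\rangle,\tag{4}$$

$$\Delta(p)\le\sum_ip_i^*\log g_i(p).\tag{5}$$

**Proof.** Jensen's inequality gives $\langle\log(q^*/y)\rangle\le\log\langle q^*/y\rangle$, which implies (4). If $p_i^*>0$, then $\langle a_i/q^*\rangle=1$, and so $\log g_i(p)\ge\langle(a_i/q^*)\log(q^*/q(p))\rangle$. Multiplying by $p_i^*$ and summing gives (5). ∎

**The iteration procedures and their tests**

We take the radius $r=1$ in [1] and suppose that the inner maximization is exact. Let $p^0$ be uniform. At step $k$, let $v_i=(p_i^{k-1})^{1/2}$, and let $u$ be the nonnegative unit vector which maximizes $L(uv)$, where $uv=(u_iv_i)_i$. By Theorem 3 and equation (74) of [1], $u$ is unique and satisfies $u_i=v_ig_i(uv)$. By uniqueness and compactness, it depends continuously on $v$ and on the array. Let

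$$P_k=\sum_iu_iv_i\le1,\qquad p^k=uv/P_k .\tag{6}$$

Then $p_i^k=p_i^{k-1}g_i(p^k)/P_k^2$. The EM algorithm, from the same start, is $p_i^k=p_i^{k-1}g_i(p^{k-1})$. So Tsai's procedure is an implicit form of EM.

Let $\hat p^k=p^k$ for Tsai's procedure and $\hat p^k=p^{k-1}$ for EM. In both cases

$$p_i^k\propto p_i^{k-1}g_i(\hat p^k),\qquad g_i(\hat p^k)\le p_i^k/p_i^{k-1}.\tag{7}$$

Let $d_k=L(p^k)-L(p^{k-1})$. In Tsai's procedure, $L(uv)\ge L(p^{k-1})$ and $\|uv-p^{k-1}\|_1\le\|u-v\|_2=\sqrt{2(1-P_k)}$. Hence

$$1-P_k\le d_k,\qquad \|p^k-p^{k-1}\|_1\le3\sqrt{1-P_k}.\tag{8}$$

For EM, Cover [2] proved that $d_k\ge KL(p^k\|p^{k-1})$. With Pinsker's inequality, both procedures therefore satisfy

$$d_k\ge0,\qquad\|p^k-p^{k-1}\|_1\le3\sqrt{d_k}.\tag{9}$$

We consider four tests. The first is that of [1], and the others apply to both procedures.

**Test (A).** $P_k\ge1-\varepsilon$.

**Test (B).** $d_k\le\varepsilon$.

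**Test (C).** $\|p^k-p^{k-1}\|_1\le\varepsilon$.

**Test (D).** $d_k<d_{k-1}$, and the Aitken estimate $d_k/(1-d_k/d_{k-1})$ of the remaining gain is at most $\varepsilon$.

**The convergence theorem**

Fix a step $K$. Let $q^t=q(\hat p^t)$. For $1\le t\le K$, let

$$k=K-t+1,\qquad y^t=(q^tq^{t+1}\cdots q^K)^{1/k}.\tag{10}$$

Hölder's inequality and (7) give

$$\langle a_i/y^t\rangle\le(p_i^K/p_i^{t-1})^{1/k}.\tag{11}$$

**Theorem 1.** For both procedures, $\Delta(p^K)\le\Delta(\hat p^K)\le(\log n)/K$, and $p^K$ converges to a global maximizer. In Tsai's procedure the two amplitude vectors converge to the same limit.

**Proof.** From (4) and (11),

$$L^*\le\langle\log y^1\rangle+\frac{\log n}K .\tag{12}$$

The first term on the right is the mean of $L(\hat p^1),\dots,L(\hat p^K)$. Monotonicity now gives the rate, and so every limit point is a maximizer. By (5) and (7), $KL(p^*\|p^k)$ is nonincreasing for every maximizer $p^*$. If $p^*$ is a limit point, this sequence tends to zero. Finally, $\|u-v\|_2^2=2(1-P_k)\le2d_k\to0$. ∎

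**Remark 1.** *The proof works from any positive start, with $\log(1/\min_ip_i^0)$ in place of $\log n$. This answers the problem left open in [1]. For EM the theorem is known. The entropy argument is from [3], and bounds of the type (12) are used in [10] and [11].*

**What a small step certifies**

**Theorem 2.** If $\|p^K-p^{K-1}\|_1\le\varepsilon\le1/(2n^3)$, then for both procedures

$$\Delta(p^K)\le\Delta(\hat p^K)\le C\,\frac{\log n}K\,\varepsilon^{1/(3K)}.\tag{13}$$

**Proof.** Write $\varepsilon=e^{-3S}/2$, so that $S\ge\log n$. Let

$$B=\{i:\ g_i(\hat p^K)>1+e^{-S}\}.$$

For $i\in B$, (7) gives $p_i^K-p_i^{K-1}\ge p_i^Ke^{-S}/2$. Hence

$$p^K(B)\le e^{-2S}.\tag{14}$$

If $K>S$, then (13) follows from Theorem 1. Assume $K\le S$, and let $\rho=e^{-S/K}\le1/e$.

For $i\in B$, (11) and (14) give $\langle a_i/y^1\rangle\le n^{1/K}\rho^2\le\rho$. Therefore $y=\max(q^K,\rho y^1)$ satisfies $\langle a_i/y\rangle\le1+e^{-S}$ for every $i$. By (4),

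$$\Delta(\hat p^K)\le e^{-S}+\langle\log^+(\rho y^1/q^K)\rangle.\tag{15}$$

We next remove the windows of $B$ from $y^1$. Split $q^t=q_B^t+q_G^t$ into the contributions of the windows inside and outside $B$. With $k$ as in (10), let

$$\bar y^t=\frac{q_G^t+\dots+q_G^{K-1}+q^K}{k},\qquad h_t=\frac{q_B^t}{\max(y^t,y^{t+1})}\quad(t<K).$$

Fix $t<K$ and one component. Let $R=((k-1)y^{t+1}+q_G^t)/k$ and $\omega=y^t/R$. If $\omega>1$, then $\max(y^t,y^{t+1})\le2\omega R$. The inequality of the arithmetic and geometric means then gives

$$\omega^{k-1}=\Big(\frac{y^{t+1}}R\Big)^{k-1}\frac{q^t}{\omega R}\le\Big(\frac{y^{t+1}}R\Big)^{k-1}\Big(\frac{q_G^t}R+2h_t\Big)\le\Big(1+\frac{2h_t}k\Big)^k .$$

So $y^t\le Re^{4h_t/k}$ in every case. Backward induction from $y^K=\bar y^K$ yields

$$y^1\le\bar y^1e^Y,\qquad Y=4\sum_{t<K}\frac{h_t}{K-t+1}.\tag{16}$$

To estimate $\langle h_t\rangle$, use (11) at time $t$ for EM and at time $t+1$ for Tsai's procedure. Multiply by $\hat p_i^t$, sum over $B$, and apply Hölder's inequality. With $k'=k$ or $k'=k-1$ respectively,

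$$\langle h_t\rangle\le\hat p^t(B)^{1-1/k'}p^K(B)^{1/k'}\le\hat p^t(B)e^{-S/k}+e^{-S}.\tag{17}$$

The last step follows from (14), on treating $\hat p^t(B)\ge e^{-S}$ and $\hat p^t(B)<e^{-S}$ separately.

Let $\bar p$ be the mean of $\hat p^1,\dots,\hat p^K$. Since $q(\bar p)\ge y^1$, (11) gives

$$1\le\sum_i\bar p_i\langle a_i/y^1\rangle\le n^{1/K}\big(1-(1-\rho^2)\bar p(B)\big).$$

Hence $\bar p(B)\le2(\log n)/K$. For $k\le K\le S$ we have $e^{-S/k}/k\le\rho/K$ and $Ke^{-S}\le C\rho/K$. Thus (16) and (17) give

$$\langle Y\rangle\le4\rho\,\bar p(B)+4Ke^{-S}\le C\rho\,\frac{\log n}K.\tag{18}$$

Let $X=\log(\bar y^1/q^K)$. The definition of $B$ gives $\langle e^X\rangle\le1+e^{-S}$. From (12) and (16), $\langle X\rangle\ge-(\log n)/K-\langle Y\rangle$. Consequently

$$\langle e^X-1-X\rangle\le C(\log n)/K.$$

Since $\rho\le1/e$, we have $\log^+(\rho e^x)\le2\rho(e^x-1-x)$ for every real $x$. Now (15), (16) and (18) give

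$$\Delta(\hat p^K)\le e^{-S}+\langle Y\rangle+2\rho\langle e^X-1-X\rangle\le C\rho\,\frac{\log n}K .$$

This is (13). ∎

From now on, let

$$\eta=\frac{\log n}{\log(1/\varepsilon)}.\tag{19}$$

**Theorem 3.** Under the assumptions of Theorem 2, $\Delta(p^K)\le C\min(\eta,m\eta^2)$.

**Proof.** Let $\Delta=\Delta(\hat p^K)$. Maximizing (13) over $K$ gives $\Delta\le C\eta$. If $m\Delta>1$, then $\Delta\le m\Delta^2\le Cm\eta^2$. So assume $m\Delta\le1$.

Let $\zeta=q^K/q^*$. The Kuhn–Tucker conditions give $\langle\zeta\rangle\le1$, and hence $\langle\zeta-1-\log\zeta\rangle\le\Delta$. Each component therefore satisfies $\zeta_j-1-\log\zeta_j\le m\Delta$, so $|\log\zeta_j|\le C\sqrt{m\Delta}$. It follows that $\log g_i(\hat p^K)\le C\sqrt{m\Delta}$ for all $i$.

Keep $S$ and $B$ from the last proof. By (14) and the monotonicity of relative entropy,

$$2S\,p^*(B)-\log2\le KL(p^*\|p^K)\le KL(p^*\|p^0)\le\log n .$$

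Thus $p^*(B)\le C\eta$, and (5) gives $\Delta\le e^{-S}+C\eta\sqrt{m\Delta}$. Since $e^{-S}\le C\eta^2$, the result follows. ∎

**The constructive proof of the lower bound**

**Lemma 2.** There are $c_0,c_1>0$ with the following property. Let $n\ge5$, let $0<\delta,\sigma\le c_0$, and let $\delta m$ be an integer. For either procedure there are an array with $n$ windows and $m$ observations, and a step $K$, such that

$$d_K\le n^{-c_1/(\delta\sigma)},\qquad\Delta(p^K)\ge c_1\delta\sigma^2.\tag{20}$$

The proof occupies this section and is supported by Lemmas 3, 4 and 5.

There are five kinds of windows. Weight drifts slowly from window 1 to window 2. During the drift, windows 3 and 5 first become exponentially small and then begin to recover. Window 3 returns first, and a parameter is chosen so that its return stops the drift. Window 5 is then still needed but is too small to affect the tests. Window 4 takes part only in the early suppression of window 3.

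The delayed return is the entry–exit effect of slow–fast systems [12]. A related memory effect of multiplicative updates is exploited for games in [13].

Let $\gamma$ be a small absolute constant and let $|\mu|\le\gamma^2$. Divide the observations into three groups of sizes $(1-2\delta)m$, $\delta m$ and $\delta m$. The values of the windows on the groups are as follows.

| Window | Group 0 | Group 1 | Group 2 |
|---|---|---|---|
| 1 | $1$ | $1$ | $1-0.7\sigma$ |
| 2 | $1+\kappa$ | $1-\sigma$ | $1+(0.3+\mu)\sigma$ |
| 3 | $0$ | $A_3$ | $A_3$ |
| 4 | $0$ | $0$ | $A_4$ |
| 5 | $0$ | $A_5$ | $0$ |

Here

$$\kappa=\frac{\delta\sigma(0.9\sigma-\mu)}{1-2\delta},\quad A_3=\frac{1-(0.35-\gamma)\sigma}{2\delta},\quad A_4=\frac1\delta,\quad A_5=\frac{1-(0.8-1.5\gamma)\sigma}{\delta}.$$

Use window 2 once, use each of windows 3, 4, 5 exactly $\lfloor(n-1)/4\rfloor$ times, and let the remaining windows be copies of window 1. Let $p_1,\dots,p_5$ be the total weights of the five kinds. They also satisfy (7).

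In this section $O(\cdot)$, $c$ and $C$ do not depend on $\gamma$, while $C_\gamma$ may. Let $\xi=\gamma^4$ and $\lambda=\log(1/(\delta\sigma))$. We fix $\gamma$ first and then take $c_0$ sufficiently small. In particular, $C_\gamma(\delta+\sigma+\delta\sigma\lambda)\le\xi$ for each $C_\gamma$ that occurs.

Let

$$s=\frac{p_2}{p_1+p_2},\qquad z_i=\frac{A_ip_i}{\sigma(p_1+p_2)}\quad(i=3,4,5),\qquad Z=z_3+z_4+z_5 .$$

At the start, $s=s_0\le1/2$, $\log(1/s_0)$ has order $\log n$, and each $z_i$ has order $1/(\delta\sigma)$. Let

$$b=0.7-(1+\mu)s,\qquad\alpha=s-z_3-z_5,\qquad\beta=b-z_3-z_4 .$$

Only ratios of the $g_i$ determine the iteration, so we evaluate them after scaling $p$ to make $p_1+p_2=1$. The mixture then takes the values

$$q_0=1+\kappa s,\qquad q_1=1-\sigma\alpha,\qquad q_2=1-\sigma\beta$$

on the three groups, and

$$g_2-g_1=\delta\sigma\Big(\frac{0.9\sigma-\mu}{q_0}-\frac1{q_1}+\frac{1+\mu}{q_2}\Big).\tag{21}$$

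Let $r_2=\log(g_2/g_1)/(\delta\sigma^2)$, and let $r_i=\log(g_i/g_1)/\sigma$ for $i=3,4,5$. Write $\operatorname{logit}s=\log(s/(1-s))$. By (7), one step has the form

$$\operatorname{logit}s\ \mapsto\ \operatorname{logit}s+\delta\sigma^2r_2,\qquad\log z_i\ \mapsto\ \log z_i+\sigma r_i+O(\delta\sigma^2|r_2|),\tag{22}$$

with the rates evaluated at $\hat p$.

On the region $Z\le5$, expansion of $1/q_0$, $1/q_1$ and $1/q_2$ gives

$$\begin{aligned}r_2&\simeq0.9-\alpha+(1+\mu)\beta,&r_3&\simeq\tfrac12(\alpha+\beta)-0.35+\gamma,\\ r_4&\simeq\beta,&r_5&\simeq\alpha-0.8+1.5\gamma .\end{aligned}\tag{23}$$

The sign $\simeq$ means that the difference and its first derivatives in $(s,z_3,z_4,z_5)$ are $O(\delta+\sigma)$. In this region one step moves the state by $O(\sigma)$, so the rates at the two ends of a step agree within $\xi$.

**Lemma 3.** There is a time $t_1\le C_\gamma\lambda/\sigma$ from which on $Z\le5$, and at which

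$$|\operatorname{logit}s-\operatorname{logit}s_0|\le\xi,\quad z_3,z_5\le\xi,\quad z_4=b+O(\xi),\quad|\log z_i|\le C_\gamma\lambda .$$

**Proof.** Let $\ell=\log(1+\sigma(1+Z))$. At every state, the table and (21) give

$$\log g_1=O(\delta\ell),\qquad\log(g_2/g_1)=O(\delta\sigma\ell),\qquad\log g_i=O(\ell)\quad(i\ge3).$$

The concavity of $x/(1-\sigma+\sigma x)$ gives

$$\sum_{i\ge3}z_ig_i\le\frac{z_5+z_3/2}{q_1}+\frac{z_4+z_3/2}{q_2}\le\frac Z{1-\sigma+\sigma Z/2}.$$

One step multiplies $Z$ by at most $\sum_{i\ge3} z_ig_i/(Z\min(g_1,g_2))$, evaluated at $\hat p$. This is immediate for EM. For Tsai's procedure it follows from $\sum z_i/g_i\ge Z^2/\sum z_ig_i$. Hence, when $Z\ge4$ at $\hat p$, the step lowers $\log Z$ by at least $\ell/6$.

The sum of $\ell$ over the initial run of such steps is therefore $O(\lambda)$. The run lasts $O(\lambda/\sigma)$ steps. It changes each $\log z_i$ by $O(\lambda)$ and $\operatorname{logit}s$ by $O(\delta\sigma\lambda)$. A step with $Z<4$ at $\hat p$ changes $\log Z$ by $O(\sigma)$, so $Z\le5$ ever after.

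During the next $C_\gamma\lambda/\sigma$ steps, $\operatorname{logit}s$ remains within $\xi$ of its initial value, and so $s\le0.51$. Then (23) gives $r_5\le-0.2$ and $r_3-r_4/2\le-0.05$. As $z_4\le5$, both $z_3$ and $z_5$ fall below $\xi$ in $O(\lambda/\sigma)$ steps and stay there during this period. From then on $r_4=b-z_4+O(\xi)$ with $b\ge0.1$. This brings $z_4$ to $b+O(\xi)$ within $C_\gamma\lambda/\sigma$ further steps. The rates are bounded, which gives the bound on $|\log z_i|$. ∎

Let

$$k_\mu=1+(1+\mu)^2,\qquad s_\mu=\frac{1.6+0.7\mu}{k_\mu}=0.8+O(\gamma^2),$$

$$\Phi(s)=\int_{s_0}^{\min(s,0.7)}\frac{0.7-x}{2x(1-x)(0.9-x)}\,dx,\qquad D=\Phi(0.7),\qquad S=\frac D{\delta\sigma},\qquad T_0=\frac S{\gamma\sigma}.$$

The number $D$ has order $\log n$, and $T_0$ does not depend on $\mu$.

**Lemma 4.** At some time $T=(1+O(\gamma))T_0$,

$$s=s_\mu+O(\xi),\qquad\xi\le z_3\le2\xi,\qquad z_4,z_5\le e^{-S/4}.$$

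**Proof.** Let $T$ be the first time after $t_1$ at which $z_3$ or $z_5$ exceeds $\xi$. We claim that $z_4=\max(b,0)+O(\xi)$ until $T$.

If $z_4$ exceeds $\max(b,0)$ by a large multiple of $\xi$, it falls by at least $\sigma\xi^2$ in one step, while $b$ moves by only $O(\delta\sigma^2)$. This proves the upper bound in the claim. That bound gives $r_2\ge0.05$ whenever $s\le0.76$. So $b$ decreases until $s$ passes $0.75$, and it is negative afterwards. The lower bound follows, because $z_4$ increases whenever $b-z_4$ exceeds a large multiple of $\xi$.

Until $T$, (23) therefore becomes

$$\begin{aligned}r_2&=0.9-s+(1+\mu)\min(b,0)+O(\xi),\\ r_3&=\gamma-\tfrac12\max(0.7-s,0)+O(\gamma^2),\\ r_5&=s-0.8+1.5\gamma+O(\xi).\end{aligned}\tag{24}$$

For $b\le0$, the first line is $k_\mu(s_\mu-s)+O(\xi)$. Let $\theta=\delta\sigma^2t$. By (22), we have $s\le s_\mu+O(\xi)$ throughout, and $s=s_\mu+O(\xi)$ once $\theta\ge C\log(n/\gamma)$.

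As a function of $\operatorname{logit}s$, $\Phi$ has a bounded Lipschitz derivative. By (24), one step increases $\Phi(s)$ by $\delta\sigma^2(\frac12\max(0.7-s,0)+O(\gamma^2))$. Summing, we get

$$\delta\sigma\log z_3=\gamma\theta-\Phi(s)+O(\gamma^2(1+\theta)).\tag{25}$$

Also, (24) gives $r_5-2r_3\le-\gamma/2+O(\gamma^2)$, and so

$$\log z_5\le2\log z_3-\gamma\sigma t/3+C_\gamma\lambda.\tag{26}$$

The variable $z_5$ decreases while $s\le0.75$. After that $\theta\ge c$, and (26) keeps $z_5$ below $\xi$. So only $z_3$ can end the period.

The variable $z_3$ decreases while $s\le0.7-3\gamma$, and after that $\Phi(s)=D+O(\gamma^2)$. Hence (25) shows that $T$ is finite and that $\theta=(1+O(\gamma))D/\gamma$ at $T$. For small $\gamma$ this exceeds $2C\log(n/\gamma)$, so $s=s_\mu+O(\xi)$ on $[T/2,T]$. On that interval $r_4\le-0.04$, which gives the bound on $z_4$. The bound on $z_5$ follows from (26). ∎

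Let $K=\lceil1.05\,T_0\rceil$.

**Lemma 5.** For some $\mu\in[-\gamma^2,\gamma^2]$, at both times $K-1$ and $K$,

$$|r_2|,\ |r_3|,\ z_4,\ z_5\le e^{-cS},\qquad r_5=\gamma/2+O(\gamma^2).$$

**Proof.** Let $\tau=e^{-S/8}$. As long as $z_4,z_5\le\tau$, (23) gives

$$r_2=k_\mu(s_\mu-s)-\mu z_3+O(\xi),\qquad r_3=\gamma-z_3+O(\gamma^2).\tag{27}$$

After $T$, the first equation keeps $s=0.8+O(\gamma^2)$. Then $r_4<0$, and $\log z_5$ grows by at most $2\gamma\sigma$ per step. Since $2\gamma\sigma(K-T)\le S/8$, induction shows that these statements hold on all of $[T,K]$.

By the second equation, there is $T'\le T+C_\gamma/\sigma$ such that $z_3=\gamma+O(\gamma^2)$ on $[T',K]$. This gives the formula for $r_5$. Between $T$ and $T'$, $s$ moves by at most $\xi$. Let $\phi_t$ and $\psi_t$ be the exact values of $r_2$ and $r_3$ at $p^t$. Then

$$\phi_{T'}=-\mu\gamma+O(\gamma^4),\qquad\psi_{T'}=O(\gamma^2).\tag{28}$$

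Consider a step in $[T',K]$, and write $\hat\phi,\hat\psi$ for the values at $\hat p$. By (22), the step changes

- $s$ by $O(\delta\sigma^2|\hat\phi|)$;
- $z_3$ by $\gamma\sigma(1+O(\gamma))\hat\psi+O(\delta\sigma^2|\hat\phi|)$;
- $z_4$ and $z_5$ by $O(\sigma\tau)$.

By (23), $\partial r_2/\partial z_3=O(\gamma^2)$, $\partial r_3/\partial z_3=-1+O(\xi)$, and the other derivatives are bounded. The mean value theorem gives

$$\phi_{t+1}=\phi_t+O(\delta\sigma^2|\hat\phi|+\gamma^3\sigma|\hat\psi|+\sigma\tau),$$

$$\psi_{t+1}=\psi_t-\gamma\sigma(1+O(\gamma))\hat\psi+O(\delta\sigma^2|\hat\phi|+\sigma\tau).$$

For Tsai's procedure the hats refer to time $t+1$, and we move these small terms to the left side. In either case there is an absolute constant $C_1$ such that

$$|\phi_{t+1}-\phi_t|\le C_1(\delta\sigma^2|\phi_t|+\gamma^3\sigma|\psi_t|+\sigma\tau),\tag{29}$$

$$|\psi_{t+1}|\le(1-\gamma\sigma/2)|\psi_t|+C_1(\delta\sigma^2|\phi_t|+\sigma\tau).\tag{30}$$

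Let $\Omega_t^\pm=\pm\phi_t-4C_1\gamma^2|\psi_t|$. We may assume $4C_1\gamma^2\le1$ and $2\delta\sigma\le\gamma^3$. Then $|\phi_t|\le|\Omega_t^\pm|+|\psi_t|$, and (29) and (30) give

$$\Omega_{t+1}^\pm\ge\Omega_t^\pm-2C_1(\delta\sigma^2|\Omega_t^\pm|+\sigma\tau).$$

Thus, if $\Omega_t^\pm\ge\sqrt\tau$ at some $t\in[T',K]$, then

$$\pm\phi_K\ge\Omega_K^\pm\ge\sqrt\tau\,e^{-4C_1\delta\sigma^2K}-2C_1K\sigma\tau>0.\tag{31}$$

The last inequality holds for small $c_0$, because $K\sigma=O(S/\gamma)$ and $S\ge c/c_0^2$.

By (28) and (31), $\phi_K>0$ for $\mu=-\gamma^2$ and $\phi_K<0$ for $\mu=\gamma^2$. Since $K$ does not depend on $\mu$, continuity gives a value of $\mu$ with $\phi_K=0$. For this value, (31) forces

$$|\phi_t|\le|\psi_t|+\sqrt\tau\qquad(T'\le t\le K).$$

Then (30) gives $|\psi_{t+1}|\le(1-\gamma\sigma/3)|\psi_t|+C\sigma\sqrt\tau$. Since $\gamma\sigma(K-1-T')\ge0.04S$, the lemma follows. ∎

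**Proof of Lemma 2.** Take $\mu$ from Lemma 5, and return to weights with sum one. At times $K-1$ and $K$, the numbers $g_1,g_2,g_3$ agree within $O(e^{-cS})$. Also $p_4,p_5\le e^{-cS}$ and $g_4,g_5\le2$. Since $\sum p_ig_i=1$, we get $g_i=1+O(e^{-cS})$ for $i\le3$. By concavity,

$$d_K\le\sum_ip_i^K\big(g_i(p^{K-1})-1\big)\le Ce^{-cS}.\tag{32}$$

This gives the first part of (20).

On the other hand, $g_5(p^K)\ge1+\gamma\sigma/3$ and $\langle(a_5/q(p^K)-1)^2\rangle\le3/\delta$. Moving a fraction $x\le1/2$ of the total weight to window 5 raises $L$ by at least $x\gamma\sigma/3-3x^2/\delta$. The choice $x=\gamma\sigma\delta/18$ gives $\Delta(p^K)\ge\gamma^2\delta\sigma^2/108$. ∎

**The termination theorem**

Fix a procedure and one of its tests. Let $\Gamma(n,m,\varepsilon)$ be the supremum of $\Delta(p^k)$ over all arrays with $n$ windows and $m$ observations, and over all steps $k$ at which the test is passed. Since $L(p^k)$ increases, this is the worst loss at the first such step.

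**Theorem 4.** There are absolute constants $m_0$ and $C_0$ such that, for $n\ge5$, $m\ge m_0$ and $0<\varepsilon\le n^{-C_0}$,

$$c\min(\eta,m\eta^2)\le\Gamma(n,m,\varepsilon)\le C\min(\eta,m\eta^2).\tag{33}$$

This holds for Tsai's procedure with any of the tests (A)–(D), and for EM with any of the tests (B)–(D).

**Proof.** By (8) and (9), each test implies $\|p^k-p^{k-1}\|_1\le3\sqrt\varepsilon$. Theorem 3 gives the upper bound.

For the lower bound, let

$$\delta=\frac1m\Big\lceil\frac{c_1\eta m}{3c_0}\Big\rceil,\qquad\sigma=\frac{c_1\eta}{3\delta}.$$

For large $m_0$ and $C_0$, both numbers are at most $c_0$, and $\delta$ has the order $\max(\eta,1/m)$. Lemma 2 gives

$$d_K\le\varepsilon^3,\qquad\Delta(p^K)\ge c\eta^2/\delta\ge c\min(\eta,m\eta^2).$$

By (8) and (9), tests (A), (B) and (C) are passed at step $K$.

It remains to treat (D). Theorem 1 gives $K\le(\log n)/\Delta(p^K)\le C\log^2(1/\varepsilon)$. Also $d_1>\varepsilon^2$, since otherwise Theorem 2 would give $\Delta(p^1)\le C\varepsilon^{1/3}\log n<\Delta(p^K)$.

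Let $t<K$ be the last index before $K$ with $d_t>\varepsilon^2$. Since $d_K<\varepsilon d_t$, there is a first $k\in(t,K]$ with $d_k\le\varepsilon^{1/K}d_{k-1}$. At this step the Aitken estimate is at most

$$\frac{\varepsilon^2}{1-\varepsilon^{1/K}}\le2K\varepsilon^2\le\varepsilon .$$

So (D) is passed, and $\Delta(p^k)\ge\Delta(p^K)$. ∎

**Remark 2.** *The loss in the total log-likelihood is $m\Gamma$, which has the order $\min(m\eta,(m\eta)^2)$. It stays bounded if and only if $\log(1/\varepsilon)$ is at least of the order $m\log n$.*

**An example with Bernstein windows**

The array of Lemma 2 is finely tuned. The next example uses the smallest Bernstein basis with more than two members, and the observations need only lie in intervals of length of order $m^{-2}$.

**Theorem 5.** Let the windows be $3(1-x)^2$, $6x(1-x)$ and $3x^2$. Let $m$ be large, and suppose that the odds $w_j=x_j/(1-x_j)$ satisfy

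$$|2w_j-1+4/m|\le m^{-2}\quad(j<m),\qquad1\le w_m-3m/8\le2.\tag{34}$$

Then every maximizer has $p_2^*=0$. Nevertheless, for $\varepsilon\ge e^{-cm}$, tests (A), (B) and (C) stop the procedures to which they apply with

$$p_2\ge1/5,\qquad\Delta(p)\ge1/(3m^2).$$

Moreover, the sequence $P_k$ is not increasing.

**Proof.** Let $\delta=1/m$. Multiplying all windows by a common factor at one observation changes neither $g$ nor $\Delta$. So we may take their values to be $(1,2w_j,w_j^2)$.

Let $\nu=(2w_m-1)/(w_m^2-1)$ and $w_0=(w_m-2)/(2w_m-1)$. Then

$$1-\nu+\nu w^2-2w=\nu(w_0-w)(w_m-w).$$

By (34), $w_0-w_j\ge2\delta^2$ for $j<m$, so the right side is at least $3\delta^2$ at these observations. It vanishes at $w_m$. Moving the weight $p_2$ to windows 1 and 3, in the proportions $1-\nu$ and $\nu$, shows that

$$\Delta(p)\ge2\delta^2p_2.\tag{35}$$

In particular, $p_2^*=0$.

Let $s=p_2/(p_1+p_2)$, $z=p_3/(\delta(p_1+p_2))$ and $r=\delta^{-1}\log(g_2/g_1)$. We always have $g_2/g_1\ge1-5\delta$, so $s$ falls by at most $O(\delta)$ in a step. For $s\ge1/5$ and all $z\ge0$, substitution in (2) gives

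$$r=O(1),\qquad\frac{g_3}{g_1}\le\frac14+\frac3{16s}+O(\delta).\tag{36}$$

If also $z\le1$, then

$$r=\frac1{s+3z/16}-4+O(\delta),\tag{37}$$

and the error has derivatives $O(\delta)$. Let $s_*=1/4+O(\delta)$ be the zero of $r$ on $z=0$.

Initially $s=1/2$ and $z=m/2$. For the first $t_1=\lfloor cm\rfloor$ steps, $|s-1/2|\le0.1$. By (36), each of these steps multiplies $z$ by at most $3/4$. So $z\le\tau^2$ at time $t_1$, where $\tau=e^{-c_2m}$ for some absolute $c_2>0$.

As long as $z\le\tau$, (37) gives, for both procedures,

$$s_{t+1}-s_*=(1-\delta k_t)(s_t-s_*)+O(\delta\tau),\qquad c\le k_t\le C.$$

Hence

$$-C\tau\le s_t-s_*\le e^{-c\delta(t-t_1)}+C\tau .$$

By (36), $z$ then grows by a factor of at most $1+O(\delta)$ per step. So $z\le\tau$ up to a time $K$ with $K-t_1\ge cm^2$. At times $K-1$ and $K$, both $z$ and $|r|$ are at most $e^{-cm}$. As in (32), $d_K\le e^{-cm}$.

Thus the three tests are passed by step $K$. At all times up to $K$ we have $p_2=s/(1+\delta z)\ge1/5$, and (35) gives the loss.

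Finally, Theorem 1 shows that $L$ gains at least $1/(6m^2)$ in the $7m^2$ steps after $K$. By concavity and $g_i(p^K)\le2$, one of those steps has length at least $cm^{-4}$. By (8), that step has $1-P_k\ge cm^{-8}>1-P_K$. ∎

**Remark 3.** *Condition (34) describes two intervals. Take a step density with mass $1/m$ on the second and the remaining mass on the first. An independent sample of size $m$ then satisfies (34), after relabeling, with probability at least $1/e$.*

**Discussion and conclusion**

The amplitude procedure reaches the global maximum, as expected in [1]. The increase of the inner products observed there is not a general law. Their closeness to one certifies only the accuracy (33), and the usual progress tests for EM do no better.

A reliable test is available at no extra cost. Taking $y=q(p^k)$ in (4) gives

$$\Delta(p^k)\le\log\Big(P_k\max_i\frac{u_i}{v_i}\Big).$$

This is the familiar gradient criterion [2], [14], written in amplitudes. The right side tends to zero by Theorem 1. Thus the two amplitude vectors should be compared by their largest ratio, which detects a small weight that is growing.

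For two windows, Tsai's original test gives $\Delta\le3\sqrt\varepsilon$. Indeed, (7) and concavity show that the weights then move monotonically. The rising weight is at least $1/2$, and so $\max_ig_i(p^k)\le1+\|p^k-p^{k-1}\|_1$. Theorem 5 excludes every power of $\varepsilon$ for three windows.

We have not determined the exact order for three or four windows, and we have not tried to optimize the constants. All the results concern exact arithmetic, and the samples in the lower bounds depend on $\varepsilon$. They do not say how often such plateaus occur for samples from a fixed smooth density.

**References**

[1] Y.-S. Tsai, "Application of Quantum Theory to Super-parametric Density Estimation," arXiv preprint (October 2007).

[2] T. M. Cover, "An Algorithm for Maximizing Expected Log Investment Return," IEEE Transactions on Information Theory, Vol. 30 (1984), pp. 369–373.

[3] I. Csiszár and G. Tusnády, "Information Geometry and Alternating Minimization Procedures," Statistics and Decisions, Supplement 1 (1984), pp. 205–237.

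[4] Y. Vardi, L. A. Shepp and L. Kaufman, "A Statistical Model for Positron Emission Tomography," Journal of the American Statistical Association, Vol. 80 (1985), pp. 8–20.

[5] C.-N. Chu and Y.-H. Li, "Multiplicative Gradient Method for Log-Homogeneous Optimization: A Unified Mirror-Descent Framework," arXiv:2610.16335 (2026).

[6] M. J. Lindstrom and D. M. Bates, "Newton–Raphson and EM Algorithms for Linear Mixed-Effects Models for Repeated-Measures Data," Journal of the American Statistical Association, Vol. 83 (1988), pp. 1014–1022.

[7] D. Böhning, E. Dietz, R. Schaub, P. Schlattmann and B. G. Lindsay, "The Distribution of the Likelihood Ratio for Mixtures of Densities from the One-Parameter Exponential Family," Annals of the Institute of Statistical Mathematics, Vol. 46 (1994), pp. 373–388.

[8] W. Seidel, K. Mosler and M. Alker, "A Cautionary Note on Likelihood Ratio Tests in Mixture Models," Annals of the Institute of Statistical Mathematics, Vol. 52 (2000), pp. 481–487.

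[9] "Global Convergence of EM for Univariate Gaussian Mixtures with Free Weights," arXiv:2612.34252 (2026).

[10] R. Zhao, "Convergence Rate Analysis of the Multiplicative Gradient Method for PET-Type Problems," Operations Research Letters, Vol. 51 (2023).

[11] C.-M. Lin, H.-C. Cheng and Y.-H. Li, "Maximum-Likelihood Quantum State Tomography by Cover's Method with Non-Asymptotic Analysis," arXiv:2110.00747 (2021).

[12] P. De Maesschalck and S. Schecter, "The Entry–Exit Function and Geometric Singular Perturbation Theory," Journal of Differential Equations, Vol. 260 (2016), pp. 6697–6715.

[13] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo and W. Zheng, "Fast Last-Iterate Convergence of Learning in Games Requires Forgetful Algorithms," Advances in Neural Information Processing Systems, Vol. 37 (2024).

[14] B. G. Lindsay, "The Geometry of Mixture Likelihoods: A General Theory," The Annals of Statistics, Vol. 11 (1983), pp. 86–94.
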